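\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{\Sigma}}

\title{Mode-Counting Stability Bounds\\ for Generative Modeling of Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time generative models for graph signals inherit the errors of the graph they run on. Existing Wasserstein bounds multiply these errors by a factor $\Omega$ that is exponential in the one-sided Lipschitz constant of the drift. We show that, when the nominal marginals are regular, $\Omega$ can be replaced by $\sqrt{\Omega}$ in $W_2$, and by $\Omega^{1-1/p}$ in $W_p$, up to logarithms. No noise is needed, so deterministic flow matching models are covered. The bound depends on the total width of the modes of the generated distribution, and requires no overlap between them. The factor $\Omega$ disappears in $W_1$, and also in $W_2$ when there is a single mode. A noiseless one-layer graph neural network with a Gaussian prior and two output modes shows that the exponent $1-1/p$ is optimal for every $p$ and every graph size.
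\end{abstract}

\section{Introduction}

A generative model for graph signals turns noise into samples of, say, brain activity or road traffic by integrating a differential equation built from the graph. In topological Schr\"odinger bridge and flow matching models \cite{yang,wyrwal}, the drift is the sum of a fixed graph filter and a trained graph neural network (GNN). The graph is usually estimated, so one needs to know how far an error in it moves the generated distribution.

Schmidt and Mateos \cite[Thm.~1]{sm} bounded this movement in the Wasserstein distance $W_2$ by a multiple of $\Omega\varepsilon$. Here $\varepsilon$ is the relative graph error, $\Omega=(e^m-1)/m$, and $m$ is the one-sided Lipschitz constant of the drift. Their result extends an earlier one for GNN flows \cite{smflow}, and it is unchanged in the journal version \cite{smj}, which refines the filter design. The same exponential appears in other analyses based on synchronous coupling \cite{kwon,nemeth}. It can be controlled for weakly log-concave targets \cite{steph}. However, a flow that splits a Gaussian into well-separated modes must stretch space, and then $\Omega$ is large.

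Other distances are known to avoid this factor. With nondegenerate noise, Girsanov's theorem or parabolic estimates control total variation and $W_1$ \cite{brs,chen,mzk}. For noiseless flows, entropy and total variation can be controlled through the score and the derivatives of the drift error \cite{abv,li}. Closeness of densities yields a linear $W_2$ bound under a global Poincar\'e inequality \cite{peyre,liu}, but the Poincar\'e constant blows up as the modes separate \cite{cm,ms}.

We treat the multimodal case by combining the two kinds of information. Coupling limits how far mass travels, and a density estimate limits how much mass changes mode. In Section~\ref{sec:stab} we interpolate between these facts and reduce $\Omega$ to $\Omega^{1-1/p}$ in $W_p$, at any noise level including zero. Section~\ref{sec:models} expresses the result through the constants of the architecture. We assume more than \cite{sm}, namely sub-Gaussian nominal signals and either smoothness or nondegenerate noise. Section~\ref{sec:lower} proves that the new exponent is optimal, and that $\Omega$ cannot be improved without some such assumption.

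\section{Preliminaries}

\subsection{Graph Filters, GNNs and Their Stability}

An undirected graph on $N$ nodes is represented by a symmetric graph shift operator (GSO) $\bL\in\R^{N\times N}$. A graph filter is a polynomial in $\bL$. A GNN $u(\cdot;\bL)$ alternates banks of filters with a pointwise activation $\varphi$. Let $\mathcal P$ be the set of permutation matrices. Following \cite{gama}, $\tilde\bL$ is a relative perturbation of size $\varepsilon$ if, for some $\bP_0\in\mathcal P$ and some symmetric $\mathbf E$,
\begin{equation}\label{eq:pert}
\hat\bL:=\bP_0^\top\tilde\bL\bP_0=\bL+\tfrac12(\mathbf E\bL+\bL\mathbf E),\qquad \|\mathbf E\|_2\le\varepsilon .
\end{equation}
Replacing $\bL$ by $\hat\bL$ changes the output of a filter or GNN at input $\x$ by at most $(\Gamma\varepsilon+\mathcal O(\varepsilon^2))\|\x\|$, where $\Gamma$ is its stability constant \cite[Thms.~2 and 4]{gama}.

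\subsection{Graph-Aware Generative Dynamics}

The model of \cite{sm} is, for $s\in[0,1]$ and $\x_0\sim p_0$,
\begin{equation}\label{eq:sde}
d\x_s=b_s(\x_s;\bL)\,ds+\bS_s\,d\mathbf w_s,\qquad
b_s(\x;\bL)=\mathbf H_s(\bL)\x+\boldsymbol\alpha_s+u(g(\x,s);\bL).
\end{equation}
Here $\mathbf w$ is a Brownian motion, $\mathbf H_s$ is a graph filter and $g$ is a permutation-equivariant conditioning map. The bias $\boldsymbol\alpha_s$ and the matrix $\bS_s$, which may be zero, are invariant under relabeling. We take the coefficients to be continuous and the drift to be Lipschitz in $\x$, uniformly in $s$. Let $m_b$ satisfy
\[
\langle b_s(\x;\mathbf M)-b_s(\mathbf y;\mathbf M),\x-\mathbf y\rangle\le m_b\|\x-\mathbf y\|^2,\qquad \mathbf M\in\{\bL,\hat\bL\}.
\]
The stability constants of the filter and the GNN are $\Gamma_H$ and $\Gamma_u$.

\subsection{Transport and Poincar\'e Inequalities}

We write $\nu(f)=\int f\,d\nu$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $j=1,2$, $\|X\|_{\psi_j}$ is the infimum of the $K>0$ with $\E\exp(\|X\|^j/K^j)\le2$. The letter $C$ denotes absolute constants, and $C_p$ constants that depend only on $p$.

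For $p\in(1,\infty)$ put $q=p/(p-1)$. The \emph{width} $r_p(\nu)$ of a probability measure is the least $r\in[0,\infty]$ such that
\[
\|f-\nu(f)\|_{L^q(\nu)}\le r\|\nabla f\|_{L^q(\nu)}\qquad\text{for all } f\in C_c^\infty(\R^N).
\]
Thus $r_2^2$ is the Poincar\'e constant. A Gaussian with covariance $\mathbf C$ has $r_2=\|\mathbf C\|_2^{1/2}$ and $r_p\le C_p\|\mathbf C\|_2^{1/2}$ in every dimension \cite{pisier}. The next comparison is known \cite{dns,peyre}; we recall its proof.

\begin{lemma}\label{lem:dual}
Let $\mu,\nu$ be probability measures with finite $p$th moments. If $|\nu(f)-\mu(f)|\le K\|\nabla f\|_{L^q(\mu)}$ for all $f\in C_c^\infty$, then $W_p(\mu,\nu)\le pK$.
\end{lemma}

\begin{proof}
By Hahn--Banach, $\nu(f)-\mu(f)=\mu(\langle v,\nabla f\rangle)$ for a field with $\|v\|_{L^p(\mu)}\le K$. The curve $\mu_s=(1-s)\mu+s\nu$ solves the continuity equation with velocity $v\,d\mu/d\mu_s$, whose $L^p(\mu_s)$ norm is at most $K(1-s)^{-1/q}$. The time integral of this norm bounds $W_p$ \cite[Thm.~8.3.1]{ags}.
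\end{proof}

\section{Stability Properties}\label{sec:stab}

\subsection{Problem Formulation}

Fix $t\in(0,1]$ and let $\Phi_t(\x_0;\bL)$ solve \eqref{eq:sde}. Let $\pi_t^{\bP}$ and $\tilde\pi_t^{\bP}$ be the laws of $\Phi_t(\bP^\top\x_0;\bL)$ and $\bP^\top\Phi_t(\x_0;\tilde\bL)$. The bound to be improved is \cite[Thm.~1]{sm}:
\begin{equation}\label{eq:old}
\min_{\bP\in\mathcal P}W_2(\tilde\pi_t^{\bP},\pi_t^{\bP})\le\Omega\,(\Gamma_HC_H+\Gamma_uC_u)\,\varepsilon+\mathcal O(\varepsilon^2),\qquad
\Omega:=\int_0^te^{m_b(t-s)}ds,
\end{equation}
where $C_H$ and $C_u$ bound the $L^2$ norms of the nominal state and of its image under $g$.

By equivariance \cite[Prop.~1]{sm}, $\tilde\pi_t^{\bP_0}$ is the law of $\Phi_t(\bP_0^\top\x_0;\hat\bL)$. From now on, $\x_s$ is the nominal process with this relabeled initial condition, and $\pi_s$ is its law. We set
\[
\pi=\pi_t,\qquad\tilde\pi=\tilde\pi_t^{\bP_0},\qquad\Delta_s=b_s(\cdot;\hat\bL)-b_s(\cdot;\bL).
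\]
It suffices to bound $W_p(\tilde\pi,\pi)$, which dominates the minimum over $\mathcal P$.

\subsection{Regularity and Modes}

We assume that $R_H=\sup_{s\le t}\|\x_s\|_{\psi_2}$ and $R_u=\sup_{s\le t}\|g(\x_s,s)\|_{\psi_2}$ are finite. These are the sub-Gaussian versions of $C_H$ and $C_u$. Let $\delta>0$ satisfy $\|\Delta_s(\x_s)\|_{\psi_2}\le\delta$ for all $s\le t$. Stability of the filter and the GNN permits the choice
\begin{equation}\label{eq:delta}
\delta=G\varepsilon+\mathcal O(\varepsilon^2),\qquad G:=\Gamma_HR_H+\Gamma_uR_u .
\end{equation}
We also require \emph{one} of two conditions, with parameters $\beta,\eta>0$.
\begin{itemize}
\item[(A)] \emph{Smooth marginals, arbitrary $\bS_s$.} For $s\le t$, $\pi_s$ has a positive $C^1$ density, $\Delta_s$ is $C^1$, and
\[
h_s:=\operatorname{div}\Delta_s+\langle\Delta_s,\nabla\log\pi_s\rangle
\quad\text{satisfies}\quad
\|h_s(\x_s)\|_{\psi_1}\le\beta,\quad \E|h_s(\x_s)|\le\eta .
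\]
\item[(B)] \emph{Nondegenerate noise.} For $s\le t$, $\bS_s\bS_s^\top\succeq\sigma^2\mathbf I$ with $\sigma>0$. Here $\beta=\eta=\delta/\sigma$.
\end{itemize}
In (A) one may always take $\eta=\beta$, and Section~\ref{sec:models} shows that $\beta=\mathcal O(\varepsilon)$ for smooth activations and sub-Gaussian scores. All expectations above refer to the nominal process. We make no tail or smoothness assumption on the perturbed marginals.

We measure multimodality by the \emph{total width}
\begin{equation}\label{eq:Lambda}
\Lambda:=\inf\Big\{\sum_{i=1}^Mr_p(\nu_i)\ :\ \pi=\sum_{i=0}^Mw_i\nu_i,\quad w_0\le\frac1\Omega\Big\}.
\end{equation}
The infimum runs over finite mixtures of probability measures, and the residual $\nu_0$ is arbitrary. For $p=2$, a mixture of $M$ Gaussians with identity covariance has $\Lambda\le M$, whatever its means, weights and dimension.

\subsection{Stability}

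We join the two outputs by a random curve, as in the Alekseev--Gr\"obner formula. For $r\in[0,t]$, consider the process that follows $\x_s$ until time $r$ and then switches to the GSO $\hat\bL$, keeping the same noise. Let $\gamma_r$ be its state at time $t$. Since the noise is additive, these processes solve pathwise ODEs and are defined for all $r$ at once. Note that $\gamma_0\sim\tilde\pi$ and $\gamma_t\sim\pi$.

\begin{lemma}\label{lem:path}
The curve $r\mapsto\gamma_r$ is absolutely continuous, and $\|\dot\gamma_r\|\le e^{m_b(t-r)}\|\Delta_r(\x_r)\|$ for almost every $r$.
\end{lemma}

\begin{proof}
Let $\mathbf z_s$ be the difference of the processes that switch at times $r<r'$. The noise cancels, $\mathbf z_r=\mathbf 0$, and for $s\ge r$
\[
\tfrac12\tfrac{d}{ds}\|\mathbf z_s\|^2\le m_b\|\mathbf z_s\|^2+1_{\{s<r'\}}\|\Delta_s(\x_s)\|\,\|\mathbf z_s\|.
\]
Gr\"onwall's inequality gives $\|\gamma_r-\gamma_{r'}\|\le\int_r^{r'}e^{m_b(t-s)}\|\Delta_s(\x_s)\|\,ds$.
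\end{proof}

Although the curve may be long, its law barely changes. Under (A), this is a time-dependent form of Cruzeiro's principle that an exponentially integrable divergence controls the density of a flow \cite{cruz,af}. Under (B), it is a standard use of Girsanov's theorem.

\begin{lemma}\label{lem:dens}
Assume (A) or (B), with $\beta\le1/8$. Then $\mathrm{TV}(\tilde\pi,\pi)\le8\eta$, and the law of each $\gamma_r$ has a density $\rho_r$ with respect to $\pi$ such that
\begin{equation}\label{eq:dens}
\pi\big(\rho_r^{1/(4\beta)}\big)\le5,\qquad\|\rho_r-1\|_{L^2(\pi)}\le16\beta .
\end{equation}
\end{lemma}

\begin{proof}
In both cases we first prove
\begin{equation}\label{eq:tail}
\pi(|\log\rho_r|>\lambda)\le4e^{-\lambda/(2\beta)},\qquad\lambda>0.
\end{equation}

\emph{Case (A).} Freeze $s$ and let $T_\tau$ be the flow of the autonomous field $\Delta_s$. By Liouville's formula, the image of $\pi_s$ under $T_\tau$ has density $k_\tau=\exp(-\int_0^\tau h_s\circ T_{-v}\,dv)$ with respect to $\pi_s$. Moreover, $\pi_s(|\partial_\tau k_\tau|)=\pi_s(|h_s|)<\infty$. Take a measurable $F:\R^N\to[0,1]$ with $\pi_s(F)>0$. By Fubini's theorem, $a(\tau):=\pi_s(F\circ T_\tau)=\pi_s(Fk_\tau)>0$ is absolutely continuous, with $a'=-\pi_s((F\circ T_\tau)h_s)$. Jensen's inequality for the probability measure $(F\circ T_\tau)\pi_s/a$ gives $\exp(|a'|/(a\beta))\le2/a$. Hence
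\begin{equation}\label{eq:loglog}
|a'|\le\eta,\qquad\Big|\frac{d}{d\tau}\log\log\frac2a\Big|\le\beta .
\end{equation}

Now put $\tau=(t-r)/n$ and $s_j=r+j\tau$. Let $T^{(j)}$ be the time-$\tau$ flow of $\Delta_{s_j}$, and $Q_j$ the nominal transition operator from $s_j$ to $s_{j+1}$. For a continuous nonzero $f:\R^N\to[0,1]$, define $f_n=f$ and $f_j=(Q_jf_{j+1})\circ T^{(j)}$. These functions take values in $[0,1]$, and
\[
\pi_{s_j}(Q_jf_{j+1})=\pi_{s_{j+1}}(f_{j+1}).
\]
So the nominal steps preserve the mean exactly, however much they stretch space, and the other steps obey \eqref{eq:loglog}.

The number $\pi_r(f_0)$ is the mean of $f$ at the end of the splitting scheme that starts at $\x_r$ and alternates the two kinds of step. After subtracting the noise, this is a consistent one-step scheme for an ODE whose right side is continuous and Lipschitz in space. It therefore converges pathwise to $\gamma_r$. Writing $\hat\pi$ for the law of $\gamma_r$ and letting $n\to\infty$, we obtain
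\[
|\hat\pi(f)-\pi(f)|\le\eta,\qquad
\big(\pi(f)/2\big)^{e^{\beta}}\le\hat\pi(f)/2\le\big(\pi(f)/2\big)^{e^{-\beta}} .
\]
Approximation in $L^1(\pi+\hat\pi)$ extends these inequalities to indicators. This proves the total variation bound and the existence of $\rho_r$.

For a set $A$ with $\pi(A)>0$, put $\ell=\log(2/\pi(A))$. If $A=\{\rho_r>e^\lambda\}$, the upper inequality gives $e^{-\beta}\ell\le\ell-\lambda$. If $A=\{\rho_r<e^{-\lambda}\}$, the lower one gives $\ell+\lambda\le e^\beta\ell$. In both cases $\ell\ge\lambda/(2\beta)$, which proves \eqref{eq:tail}.

\emph{Case (B).} Let $\mathcal M=\int_r^t\langle\bS_s^{-1}\Delta_s(\x_s),d\mathbf w_s\rangle$ and $\mathcal Z=\exp(\mathcal M-\langle\mathcal M\rangle/2)$. Jensen's inequality in time gives $\E\exp(\langle\mathcal M\rangle/\beta^2)\le2$. Thus Novikov's condition holds, and $\rho_r(\x_t)=\E[\mathcal Z\mid\x_t]$ by Girsanov's theorem. For $a=\pm1/(2\beta)$, convexity and Cauchy--Schwarz yield
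\[
\pi(\rho_r^a)\le\E\mathcal Z^a\le\big(\E e^{2a\mathcal M-2a^2\langle\mathcal M\rangle}\big)^{1/2}\big(\E e^{(2a^2-a)\langle\mathcal M\rangle}\big)^{1/2}\le\sqrt2,
\]
since the first factor is at most $1$ and $2a^2-a\le\beta^{-2}$. Markov's inequality gives \eqref{eq:tail}.

\emph{Conclusion.} Let $X=|\log\rho_r|/(4\beta)$. Integrating \eqref{eq:tail} gives $\pi(e^X)\le5$. By convexity, $|\rho_r-1|\le e^{4\beta X}-1\le8\beta(e^{X/2}-1)$, and $(e^{X/2}-1)^2\le e^X-1$. This proves \eqref{eq:dens}. It also gives $\mathrm{TV}(\tilde\pi,\pi)\le8\beta$, as needed in case (B).
\end{proof}

Our main result interpolates between Lemmata \ref{lem:path} and \ref{lem:dens}.

\begin{theorem}\label{thm:main}
Assume (A) or (B), with $\beta\le1/8$, and let $Z=\sqrt{\log(e+\Omega)}$. For every $p\in(1,\infty)$,
\begin{equation}\label{eq:main}
W_p(\tilde\pi,\pi)\le C_p\,Z\,(\Omega\delta)^{1-1/p}\,(\delta+\Lambda\eta)^{1/p}
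+C_p\,(R_H+Z\Omega\delta)\,e^{-1/(12p\beta)} .
\end{equation}
Moreover, regardless of $m_b$,
\begin{equation}\label{eq:free}
W_p(\tilde\pi,\pi)\le C_pR_H\,\beta^{1/p}\quad(1\le p<\infty),\qquad
W_2(\tilde\pi,\pi)\le32\,r_2(\pi)\,\beta .
\end{equation}
\end{theorem}

\begin{proof}
We have $W_p^p(\tilde\pi,\pi)\le2^{p-1}\pi(\|\x\|^p|\rho_0-1|)$ by \cite[Thm.~6.15]{villani}. Cauchy--Schwarz and \eqref{eq:dens} give the first bound in \eqref{eq:free}. They also give $|\tilde\pi(f)-\pi(f)|\le16\beta\,r_2(\pi)\|\nabla f\|_{L^2(\pi)}$, so Lemma~\ref{lem:dual} yields the second. We prove \eqref{eq:main} in four steps.

\emph{Step 1: a dominating measure.} Draw an independent time $U\in[0,t]$ with density $e^{m_b(t-s)}/\Omega$. Set $Y=\gamma_U$ and $\zeta=\|\Delta_U(\x_U)\|/\delta$, so that $\E e^{\zeta^2}\le2$. Since $(\zeta-Z)^2\le\zeta^2-Z^2$ when $\zeta\ge Z$,
\begin{equation}\label{eq:zeta}
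\E(\zeta-Z)_+^p\le C_p\,\E e^{\zeta^2-Z^2}\le C_p/\Omega .
\end{equation}
By \eqref{eq:dens} and convexity, $Y$ has a density $\bar\rho$ with respect to $\pi$, and $\pi(\bar\rho^{1/(4\beta)})\le5$. Define $\xi=(\bar\rho/2-1)_+\,\pi$. Then the law of $Y$ is at most $2(\pi+\xi)$. Because $(v-1)_+^2\le v^{1/(4\beta)}$ for $v\ge0$,
\begin{equation}\label{eq:xi}
\kappa:=\xi(\R^N)\le\|d\xi/d\pi\|_{L^2(\pi)}\le\sqrt5\cdot2^{-1/(8\beta)}\le3e^{-1/(12\beta)}=:\vartheta .
\end{equation}

\emph{Step 2: splitting the range of a test function.} Fix a decomposition as in \eqref{eq:Lambda}, with $w_i>0$ for $i\ge1$, and positive numbers $r_i\ge r_p(\nu_i)$. Sums below run over $i\ge1$. For $f\in C_c^\infty$, put
\[
\ell_i=\|\nabla f\|_{L^q(\nu_i)},\qquad\mathcal N=\|\nabla f\|_{L^q(\pi+\xi)},\qquad\text{so that}\quad\sum_iw_i\ell_i^q\le\mathcal N^q .
\]
For numbers $K_i>0$ chosen below, let $I\subset\R$ be the union of the closed intervals with centers $\nu_i(f)$ and radii $K_ir_i\ell_i$. Markov's inequality gives $\nu_i(f\notin I)\le K_i^{-q}$. By H\"older's inequality,
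\begin{equation}\label{eq:out}
\int_{\{f\notin I\}}\|\nabla f\|\,d(\pi+\xi)\le\sum_iw_i\ell_iK_i^{1-q}+\big(w_0^{1/p}+\kappa^{1/p}\big)\mathcal N .
\end{equation}
Write $f=f_{\rm in}+f_{\rm out}$, where
\[
f_{\rm in}(\x)=\int_0^{f(\x)}1_I(v)\,dv,\qquad f_{\rm out}(\x)=\int_0^{f(\x)}1_{\R\setminus I}(v)\,dv .
\]

\emph{Step 3: estimating the two parts.} The oscillation of $f_{\rm in}$ is at most the Lebesgue measure of $I$, however far apart the intervals are. Lemma~\ref{lem:dens} therefore gives
\[
|\tilde\pi(f_{\rm in})-\pi(f_{\rm in})|\le16\eta\sum_iK_ir_i\ell_i .
\]
For $f_{\rm out}$, change variables along the absolutely continuous function $r\mapsto f(\gamma_r)$ and apply Lemma~\ref{lem:path}:
\[
|\tilde\pi(f_{\rm out})-\pi(f_{\rm out})|
\le\E\int_0^t1_{\{f(\gamma_r)\notin I\}}\|\nabla f(\gamma_r)\|\,\|\dot\gamma_r\|\,dr
\le\Omega\delta\,\E\big[\zeta\,\|\nabla f(Y)\|\,1_{\{f(Y)\notin I\}}\big].
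\]
Use $\zeta\le Z+(\zeta-Z)_+$ and the domination of the law of $Y$. Bound the first term by \eqref{eq:out}, and the second by H\"older's inequality and \eqref{eq:zeta}. With $D=Z\Omega\delta$ and $w_0\le1/\Omega$, this gives
\[
|\tilde\pi(f_{\rm out})-\pi(f_{\rm out})|\le2D\sum_iw_i\ell_iK_i^{1-q}+C_pD\big(\Omega^{-1/p}+\vartheta^{1/p}\big)\mathcal N .
\]
Choose $K_i^q=Dw_i/(\eta r_i)$. Then $\eta K_ir_i=Dw_iK_i^{1-q}=(\eta r_i)^{1/p}(Dw_i)^{1/q}$. Adding the two estimates and applying H\"older's inequality to the sum, we get $|\tilde\pi(f)-\pi(f)|\le K\mathcal N$, where
\[
K=C_p\Big[D^{1/q}\Big(\eta\sum_ir_i\Big)^{1/p}+D\,\Omega^{-1/p}+D\,\vartheta^{1/p}\Big]
\]
does not depend on $f$.

\emph{Step 4: removing $\xi$.} Let $\mu=(\pi+\xi)/(1+\kappa)$ and $\tilde\mu=(\tilde\pi+\xi)/(1+\kappa)$. Cauchy--Schwarz, \eqref{eq:dens} and \eqref{eq:xi} show that $\pi$ and $\tilde\pi$ have $p$th moments at most $C_pR_H^p$, and that $\xi(\|\x\|^p)\le C_pR_H^p\vartheta$. Step 3 and Lemma~\ref{lem:dual} give $W_p(\mu,\tilde\mu)\le pK$.

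To compare $\pi=(\pi+\kappa\pi)/(1+\kappa)$ with $\mu$, leave the common part in place and couple $\kappa\pi$ with $\xi$ independently. This yields
\[
W_p^p(\pi,\mu)\le2^{p-1}\big(\kappa\,\pi(\|\x\|^p)+\xi(\|\x\|^p)\big)\le C_pR_H^p\vartheta,
\]
and the same holds for $\tilde\pi$ and $\tilde\mu$. Hence $W_p(\tilde\pi,\pi)\le pK+C_pR_H\vartheta^{1/p}$. Finally, $D^{1/q}\le Z(\Omega\delta)^{1/q}$ and $D\Omega^{-1/p}=Z(\Omega\delta)^{1/q}\delta^{1/p}$. Taking the infimum of $\sum_ir_i$ proves \eqref{eq:main}.
\end{proof}

The main term of \eqref{eq:main} combines the distance $\Omega\delta$ that a sample can move, the amount $\eta$ of mass that can change mode, and the total width $\Lambda$. When $\beta=\mathcal O(\varepsilon)$, the remainder vanishes faster than every power of $\varepsilon$. The bounds \eqref{eq:free} are then linear in $\varepsilon$, with no factor $\Omega$, both in $W_1$ and for a single mode in $W_2$.

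\section{Stable Generative Models}\label{sec:models}

We now relate (A) and $\Lambda$ to the model. Call the architecture \emph{smooth} if $\varphi(0)=0$, $\varphi'$ is bounded and Lipschitz, and $g(\cdot,s)$ is $C^1$ with uniformly bounded Jacobian. This covers $\tanh$ and the SiLU activation used in \cite{smj}.

\begin{lemma}\label{lem:jac}
For a smooth architecture,
\[
\|\nabla\Delta_s(\x)\|_F\le\big(\Gamma'\varepsilon+\mathcal O(\varepsilon^2)\big)\big(\sqrt N+\|g(\x,s)\|\big).
\]
For a given depth, $\Gamma'$ is a polynomial in $\Gamma_H$, the norms and stability constants of the filter banks, and the bounds on $\varphi'$, $\operatorname{Lip}(\varphi')$ and $\nabla g$.
\end{lemma}

\begin{proof}
The Jacobian of $u(g(\cdot,s);\bL)$ is a product of filter banks, diagonal matrices $\operatorname{diag}\varphi'(\mathbf z_j)$ at the pre-activations $\mathbf z_j$, and $\nabla g$. Replace the factors by their perturbed versions one at a time. Changing a filter bank contributes an $N\times N$ matrix of spectral norm $\mathcal O(\varepsilon)$, hence of Frobenius norm $\mathcal O(\varepsilon\sqrt N)$. So does changing $\mathbf H_s$. A diagonal factor changes by at most $\operatorname{Lip}(\varphi')\|\hat{\mathbf z}_j-\mathbf z_j\|$ in Frobenius norm, which is $\mathcal O(\varepsilon)\|g(\x,s)\|$ by stability of the first $j$ layers. All other factors are bounded in spectral norm.
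\end{proof}

On a graph of fixed size, a sub-Gaussian score already makes $\Lambda$ polylogarithmic in $\Omega$. No mixture structure needs to be assumed.

\begin{proposition}\label{prop:width}
If $\pi$ has a positive $C^1$ density and $\|\nabla\log\pi(\x_t)\|_{\psi_2}\le S$, then $\Lambda\le A\log^N(e+\Omega)$, where $A$ depends only on $N,p,R_H,S$.
\end{proposition}

\begin{proof}
The complement of the cube $[-2R_HZ,2R_HZ]^N$ has mass at most $2e^{-4Z^2}\le1/(2\Omega)$. For $c\in(0,1]$, divide this cube into at most $(1+4R_HZ^2/c)^N$ equal cells of side at most $c/Z$. Let $\tau^{-1}=2e^{Z^2}(4R_HZ)^N$. The cells on which the density stays below $\tau$ have total mass at most $1/(2\Omega)$. Assign them and the complement of the cube to $\nu_0$.

Put $n=2NZ^2$ and $v=\pi^{1/n}$. Then $\|\nabla v\|_{L^n(d\x)}=\|\nabla\log\pi\|_{L^n(\pi)}/n\le CS/Z$. Morrey's inequality on cubes has a constant $C_N$ that is uniform in $n\ge2N$. It bounds the oscillation of $v$ on a cell by
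\[
C_N(c/Z)^{1-N/n}\,S/Z\le2C_NS\sqrt c/Z^2 .
\]
Since $\tau^{1/n}$ is bounded below in terms of $N$ and $R_H$, a choice $c=c(N,R_H,S)$ makes this at most $\tau^{1/n}/(2n)$. On each remaining cell, $\min\pi/\max\pi\ge(1-1/(2n))^n\ge1/2$. The $L^q$ Poincar\'e inequality on a cube then bounds the width of the normalized restriction of $\pi$ in terms of $N$ and $p$. Summing over the cells completes the proof.
\end{proof}

Theorem~\ref{thm:main} can now be put in the form of \eqref{eq:old}.

\begin{corollary}\label{cor}
With $G$ as in \eqref{eq:delta},
\begin{equation}\label{eq:cor}
\min_{\bP\in\mathcal P}W_2(\tilde\pi_t^{\bP},\pi_t^{\bP})\le C\sqrt{\Omega\log(e+\Omega)}\,\sqrt{G(G+\Lambda G')}\;\varepsilon+\mathcal O(\varepsilon^2)
\end{equation}
in each of the following cases. The first two allow $\bS_s=\mathbf 0$.
\begin{itemize}
\item[(i)] The architecture is smooth, and the $\pi_s$ have positive $C^1$ densities with $\|\nabla\log\pi_s(\x_s)\|_{\psi_2}\le S$. Then $G'=SG+2\Gamma'(N+\sqrt NR_u)$ and $\Lambda\le A\log^N(e+\Omega)$.
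\item[(ii)] The architecture is smooth, each $\pi_s$ is a finite Gaussian mixture with covariances $\succeq v_-^2\mathbf I$, and $\pi$ has $M$ components with covariances $\preceq v_+^2\mathbf I$, where $v_\pm>0$. Then $G'=G/v_-+\Gamma'(\sqrt N+R_u)$ and $\Lambda\le Mv_+$.
\item[(iii)] Condition (B) holds. Then $G'=G/\sigma$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:main}, it suffices to have $\beta=\mathcal O(\varepsilon)$ and $\eta=G'\varepsilon+\mathcal O(\varepsilon^2)$. Case (iii) is immediate. Case (i) follows, with $\eta=\beta$, from Lemma~\ref{lem:jac} and the inequalities $|\operatorname{div}\Delta_s|\le\sqrt N\|\nabla\Delta_s\|_F$ and $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.

In case (ii), the score is the conditional mean of the component score given $\x_s$. Jensen's inequality gives $S\le2\sqrt N/v_-$, so $\beta=\mathcal O(\varepsilon)$. Likewise, $\nabla^2\log\pi_s$ is the conditional mean of the component Hessian plus a covariance matrix, so $-\nabla^2\log\pi_s\preceq v_-^{-2}\mathbf I$. Two integrations by parts give the classical identity
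\[
\pi_s(h_s^2)=\pi_s\big(\operatorname{tr}[(\nabla\Delta_s)^2]-\langle\Delta_s,(\nabla^2\log\pi_s)\Delta_s\rangle\big).
\]
It extends from smooth compactly supported fields to $\Delta_s$ by dominated convergence, since all terms grow polynomially. Hence $\E|h_s(\x_s)|\le(\E\|\nabla\Delta_s(\x_s)\|_F^2)^{1/2}+\delta/v_-$, and Lemma~\ref{lem:jac} applies.
\end{proof}

Case (ii) describes ideal flow matching. Training paths $\mathbf A_s\x_0+\mathbf B_s\x_1$ between independent Gaussian noise and Gaussian mixture data have Gaussian mixture marginals. If the model reproduces them, then $M$, $v_\pm$ and $R_H$ are fixed by the data and the paths. For signals with entries of order one, $R_H$ and $R_u$ are of order $\sqrt N$, so \eqref{eq:cor} has the same explicit dependence on $N$ as \eqref{eq:old}. For a Gaussian target, such as the synthetic one in \cite{sm}, the second bound in \eqref{eq:free} removes $\Omega$ altogether. For an imperfectly trained model, the assumptions refer to the marginals it actually produces.

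\section{A Worst-Case Example}\label{sec:lower}

\subsection{Setup}

Let $N\ge2$, $m\ge1$, $k=\sqrt m$ and $\mathbf e=\mathbf 1/\sqrt N$. Take $\bL=\mathbf e\mathbf e^\top$, the normalized adjacency matrix of the complete graph with self-loops. Let $\tilde\bL=(1+\varepsilon)\bL$ with $0<\varepsilon\le1/m$, which is \eqref{eq:pert} with $\mathbf E=\varepsilon\mathbf I$. Choose $t=1$, $\bS_s=\mathbf 0$, $\boldsymbol\alpha_s=\mathbf 0$, a standard Gaussian $p_0$, and
\[
\mathbf H(\bL)=\bL^2-\bL,\qquad g(\x,s)=\x-\mathbf e,\qquad u(\x;\bL)=\frac{k}{\sqrt N}\tanh\big(k\sqrt N\,\bL\x\big).
\]
The graph and the prior are permutation invariant, so the laws being compared do not depend on $\bP$. Only the coordinate $z=\langle\mathbf e,\x\rangle-1$ moves. Its nominal velocity is $k\tanh(kz)$, and the perturbation adds
\[
\Delta(z)=k\big[\tanh((1+\varepsilon)kz)-\tanh(kz)\big]+\varepsilon(1+\varepsilon)(1+z).
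\]
We may take $m_b=m+3$, so $\Omega$ is of order $e^m/m$.

\subsection{Results and Discussion}

\begin{theorem}\label{thm:lower}
This model satisfies (A) with $\delta=C\sqrt m\,\varepsilon$ and $\beta=\eta=Cm\varepsilon$. It has $R_H\le C\sqrt{N+m}$, and $\Lambda\le C_p$ through a decomposition into two modes. For an absolute constant $c>0$ and every $p\ge1$,
\begin{equation}\label{eq:lower}
\min_{\bP\in\mathcal P}W_p(\tilde\pi_1^{\bP},\pi_1^{\bP})\ge c\,m^{-3/2}\min\big\{\varepsilon\,e^{(1-1/p)m},\ \varepsilon^{1/p}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Regularity.} The nominal flow satisfies $\sinh(kz_s)=e^{ms}\sinh(kz_0)$ and $|z_s-z_0|\le k$, which gives the bound on $R_H$. Let $\phi$ be the standard Gaussian density. The density of $z_s$ is $\phi(z_0+1)J$, where
\[
J=\frac{dz_0}{dz_s}=e^{-ms}\frac{\cosh(kz_s)}{\cosh(kz_0)}=\frac{\tanh(kz_0)}{\tanh(kz_s)}\in[\tanh|z_0|,\,1].
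\]
Its logarithmic derivative is $-(z_0+1)J+k\tanh(kz_s)-kJ\tanh(kz_0)$, of modulus at most $|z_0+1|+2k$. Since $v\tanh'(v)$ and $v\tanh''(v)$ are bounded, $|\Delta(z_s)|\le C\varepsilon(k+|z_0|)$ and $|\Delta'|\le Cm\varepsilon$. Thus $|h_s(\x_s)|\le C\varepsilon(k+|z_0|)^2$, and the claims on $\delta,\beta,\eta$ follow.

\emph{Modes.} Condition $z_1$ on its sign, which is also the sign of $z_0$. Let $\nu$ be either conditional law, and $F$ its distribution function. Up to normalization, $\min\{F,1-F\}(z_1)$ is the smaller of the initial mass between $0$ and $z_0$ and the initial mass beyond $z_0$. Use the former for $|z_0|\le2$, and the Gaussian tail bound on the latter otherwise. This gives
\[
\min\{F,1-F\}(z_1)\le C\phi(z_0+1)\tanh|z_0|\le C\frac{d\nu}{dz}(z_1).
\]
Therefore $\nu(|f|)\le C\nu(|f'|)$ whenever $f$ vanishes at the median $z_*$. Applying this to $|f-f(z_*)|^q$ and using H\"older's inequality gives $r_p(\nu)\le C_p$. The component orthogonal to $\mathbf e$ is an independent standard Gaussian. The width of a product is at most the sum of the two widths, as one sees by averaging one factor at a time. Hence $\Lambda\le C_p$.

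\emph{Lower bound.} We have $\Delta(z)\ge\varepsilon$ for $z\ge0$. For $-1/(4m)\le z\le0$, we have $\Delta(z)\ge\varepsilon(1-|z|-m|z|)\ge\varepsilon/2$. Put $y_s=\sinh(kz_s)$ and $\tilde y_s=\sinh(k\tilde z_s)$, where $\tilde z$ is the perturbed solution started at $z_0$. Whenever $\tilde y_s\ge-\varepsilon/(4k)$, we have $\tilde z_s\ge-1/(4m)$, and so
\[
\frac{d\tilde y_s}{ds}=m\tilde y_s+k\cosh(k\tilde z_s)\Delta(\tilde z_s)\ge m\tilde y_s+\frac{k\varepsilon}2>0 .
\]
This region is thus forward invariant. For $y_0\ge-\varepsilon/(4k)$ it follows that
\begin{equation}\label{eq:gap}
\tilde y_1\ge y_1+d,\qquad y_1=e^my_0,\qquad d:=\frac{\varepsilon(e^m-1)}{2k}.
\end{equation}

Consider the event $y_1\in[-d/2,1]$, on which \eqref{eq:gap} applies. It corresponds to an interval of values of $z_0$ inside $[-1,1]$, of length at least $e^{-m}(1+d/2)/(\sqrt2k)$. Its probability is therefore at least $c\,e^{-m}\max\{1,d\}/k$. On this event, $[y_1,y_1+d]$ contains a subinterval of $[0,3/2]$ of length $\min\{d,1\}/2$, where $\operatorname{arsinh}'\ge1/2$. Hence $\tilde z_1-z_1\ge\min\{d,1\}/(4k)$.

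Both $z_1$ and $\tilde z_1$ are increasing functions of $z_0$, so they are optimally coupled. Projection onto $\mathbf e$ does not increase $W_p$. Consequently,
\[
W_p(\tilde\pi,\pi)\ge\big(\E|\tilde z_1-z_1|^p\big)^{1/p}\ge c\,k^{-2}e^{-m/p}\min\{d,d^{1/p}\}.
\]
Since $d\ge\varepsilon e^m/(4k)$, this proves \eqref{eq:lower}.
\end{proof}

For this model, the main term of \eqref{eq:main} is at most $C_p\,m^{3/(2p)}\varepsilon e^{(1-1/p)m}$. As $\varepsilon\to0$, it matches \eqref{eq:lower} up to a power of $\log\Omega$. The exponent $1-1/p$ is therefore optimal, and two modes suffice to force it. Taking $m=\log(1/\varepsilon)$ shows that the power $\beta^{1/p}$ in \eqref{eq:free} is optimal as well.

Conditions (A) and (B) cannot both be dropped. Start the same model at the deterministic point $\x_0=\mathbf e$. The nominal state stays there, so $\Lambda=0$ and one can take $\delta=C\varepsilon$. Yet \eqref{eq:gap} gives $W_p(\tilde\pi,\pi)\ge\operatorname{arsinh}(d)/k$, which is of order $\Omega\varepsilon$ as $\varepsilon\to0$.

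\section{Conclusion}

For graph-aware generative models with regular nominal marginals, structural errors are amplified in $W_2$ by at most the square root of the factor in \cite{sm}, up to logarithms and the total width of the modes. In $W_p$ the optimal exponent is $1-1/p$, and the gain does not require noise in the sampler. The bounds concern distributions; individual samples may still move by $\Omega\varepsilon$. We have not determined the optimal power of $\log\Omega$, or the optimal dependence on $N$ in Proposition~\ref{prop:width}.

\begin{thebibliography}{99}
\small
\bibitem{yang} M.~Yang, ``Topological Schr\"odinger bridge matching,'' in \emph{Proc. ICLR}, 2025.
\bibitem{wyrwal} K.~Wyrwal, I.~I.~Ceylan, and A.~Tong, ``Topological flow matching,'' in \emph{Proc. ICLR}, 2026.
\bibitem{sm} M.~Schmidt and G.~Mateos, ``Stable filters for generative modeling of graph signals,'' arXiv:2609.18759, 2026.
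\bibitem{smflow} M.~Schmidt and G.~Mateos, ``Stability of flow models for graph signals,'' arXiv:2607.07510, 2026.
\bibitem{smj} M.~Schmidt and G.~Mateos, ``Stabilizing filters for graph signal generation,'' arXiv:2610.28318, 2026.
\bibitem{kwon} D.~Kwon, Y.~Fan, and K.~Lee, ``Score-based generative modeling secretly minimizes the Wasserstein distance,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{nemeth} C.~Nemeth, ``Hypergraph generation via structured stochastic diffusion,'' arXiv:2605.05024, 2026.
\bibitem{steph} A.~St\'ephanovitch, ``Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities,'' arXiv:2604.06065, 2026.
\bibitem{brs} V.~I.~Bogachev, M.~R\"ockner, and S.~V.~Shaposhnikov, ``Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations,'' \emph{J. Funct. Anal.}, vol.~271, 2016.
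\bibitem{chen} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R.~Zhang, ``Sampling is as easy as learning the score,'' in \emph{Proc. ICLR}, 2023.
\bibitem{mzk} N.~Mimikos-Stamatopoulos, B.~J.~Zhang, and M.~A.~Katsoulakis, ``Score-based generative models are provably robust: An uncertainty quantification perspective,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{abv} M.~S.~Albergo, N.~M.~Boffi, and E.~Vanden-Eijnden, ``Stochastic interpolants: A unifying framework for flows and diffusions,'' arXiv:2303.08797, 2023.
\bibitem{li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen, ``A sharp convergence theory for the probability flow ODEs of diffusion models,'' arXiv:2408.02320, 2024.
\bibitem{peyre} R.~Peyre, ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~24, pp.~1489--1501, 2018.
\bibitem{liu} Y.~Liu, ``The Poincar\'e inequality and quadratic transportation-variance inequalities,'' \emph{Electron. J. Probab.}, vol.~25, 2020.
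\bibitem{cm} D.~Chafa\"i and F.~Malrieu, ``On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~46, 2010.
\bibitem{ms} G.~Menz and A.~Schlichting, ``Poincar\'e and logarithmic Sobolev inequalities by decomposition of the energy landscape,'' \emph{Ann. Probab.}, vol.~42, 2014.
\bibitem{gama} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp.~5680--5695, 2020.
\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{dns} J.~Dolbeault, B.~Nazaret, and G.~Savar\'e, ``A new class of transport distances between measures,'' \emph{Calc. Var. Partial Differential Equations}, vol.~34, 2009.
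\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{cruz} A.~B.~Cruzeiro, ``\'Equations diff\'erentielles ordinaires: non explosion et mesures quasi-invariantes,'' \emph{J. Funct. Anal.}, vol.~54, 1983.
\bibitem{af} L.~Ambrosio and A.~Figalli, ``On flows associated to Sobolev vector fields in Wiener spaces: An approach \`a la DiPerna--Lions,'' \emph{J. Funct. Anal.}, vol.~256, 2009.
\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
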